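\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amsthm,amssymb,bm,fullpage}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{assumption}{Assumption}[section]
\DeclareMathOperator{\E}{E}
\DeclareMathOperator{\Prob}{P}
\DeclareMathOperator{\Var}{Var}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}_0}
\newcommand{\bj}{\bm{j}}
\newcommand{\dd}{\mathfrak{d}}
\newcommand{\Risk}{\mathcal{R}_n}
\renewcommand{\hat}{\widehat}
\renewcommand{\tilde}{\widetilde}
\allowdisplaybreaks

\begin{document}

\title[Trend regression under preferential sampling]{Minimax trend regression for preferentially sampled spatial data on $\mathbb{R}^d$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
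This paper determines how accurately a spatial trend can be estimated when the sampling sites depend on the error field through an unknown mechanism. We observe $n$ noisy values in a cube of volume $A_n\to\infty$, at sites drawn independently from a random intensity. The trend is $r$-H\"older, the error field is $\alpha$-H\"older with integrable covariance, and the intensity is $\beta$-H\"older and bounded away from zero and infinity. The joint law of the two fields is otherwise arbitrary. If $\alpha\le\beta$ and $\rho_n=n/A_n$ grows at least as a power of $A_n$, we show that the minimax $L^2$ risk is, up to constant factors,
\[
A_n^{-\frac{r}{2r+d}}+\max_{k\ge1}\big(A_n\rho_n^{k+1}\big)^{-1/\left(2+\frac dr+\frac{kd}{\alpha+k\beta}\right)}.
\]
Every $k$ is the maximizer for some growth rate of $\rho_n$, so the mixed increasing domain framework splits into infinitely many regimes. The rate is attained by a series estimator whose weights are computed from the sites alone. For all $\alpha$ and $\beta$, a polynomial rate is possible if and only if $\rho_n\gtrsim\log A_n$. Finally, when $\alpha\le\beta$, the error field is stationary Gaussian with positive long-run variance, and $\rho_n$ grows at a power above an explicit threshold, we construct confidence intervals that need no model for the sampling mechanism. This last result covers log-Gaussian intensities.
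\end{abstract}

\maketitle

\section{Introduction}

In air quality monitoring, ecology, mining, and property valuation, measurements tend to be made where the quantity of interest is expected to be unusual. The sampling sites then depend on the field being measured. \cite{DMS10} called this \emph{preferential sampling} and showed that it can seriously bias standard geostatistical methods.

Our aim is to find what preferential sampling costs in nonparametric trend estimation when no model for the mechanism is available. We start from the spatial trend regression model of \cite{KM22,KM24}, in which $n$ sites are drawn in a region of volume $A_n$ by the stochastic design of \cite{La03}. For a trend of smoothness $r$, \cite{KM24} obtain the $L^2$ rate $A_n^{-r/(2r+d)}$ and a central limit theorem for series ridge estimators. Their rate does not depend on the sampling density $\rho_n=n/A_n$. They assume that the sites are independent of the errors. We remove this assumption and find that the best possible rate then depends on $\rho_n$ in an intricate way.

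The theory of preferential sampling has mainly been developed for Gaussian latent fields. \cite{PRD11} prove posterior consistency in a model with a shared Gaussian process. The closest work to ours is \cite{LXYG25}, where the error field and the log-intensity are jointly Gaussian with an unspecified isotropic cross-covariance. They show that least squares has a non-vanishing bias in the intercept, and they correct it by a Gaussian identity. They list a spatially varying degree of preference (cf.\ \citealp{AKZM24}) and designs other than log-Gaussian Cox processes as future directions. Weighting by the inverse of an estimated intensity is a less model-dependent remedy, studied numerically by \cite{HW25}. We know of no published minimax rates for this problem.

Our methods come from the estimation of nonlinear functionals on a fixed domain. \cite{DP16} analyze integrals estimated with inverse kernel density weights. Higher-order U-statistics truncated to hyperbolic sets of resolution levels are due to \cite{RLTV08,RLMTV17} and \cite{TLRV08}; see also \cite{KP96}. Removing logarithms by reshaping such sets is an idea from sparse grids \citep{BG04}. Our lower bounds build on the mixtures of \cite{BM95} and \cite{RTLV09}, and on moment matching as in \cite{LNS99} and \cite{WY19}. \cite{AL26} match density-weighted moments for variance estimation under a rough design. If one formally sets $A_n=1$, the term $k=1$ of our rate becomes the rate of \cite{KBRW24} for heterogeneous causal effects, and for a constant trend it becomes the rate of \cite{RTLV09}. The terms $k\ge2$ have no counterpart in those two rates. They take over because the error field and the intensity keep fluctuating at unit scale while the region expands.

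We make four contributions. Throughout, $\alpha$ and $\beta$ denote the smoothness of the error field and of the intensity.

First, for $\alpha\le\beta$ and polynomially growing $\rho_n$, we obtain the minimax $L^2$ rate with no logarithmic gap (Theorem \ref{thm:main}). The case $\alpha=\beta$ arises when the intensity is a smooth function of the error field. The rate has infinitely many regimes, and in the $k$th regime it is set by the number of tight clusters of $k+1$ sites. For a constant mean, the result holds even if the two fields are known to be jointly stationary with a finite range of dependence.

Second, for $\alpha\le\beta$, we characterize when preferential sampling costs nothing. The rate $A_n^{-r/(2r+d)}$ is attainable if and only if $\rho_n\gtrsim A_n^{\delta_0}$, where $\delta_0=rd/\{2(\alpha+\beta)(2r+d)\}$ (Corollary \ref{cor:phase}).

Third, for all $\alpha$ and $\beta$, we show that polynomial rates begin exactly at $\rho_n\asymp\log A_n$, and we find the exponent just above this threshold (Theorem \ref{thm:log}).

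Fourth, when $\alpha\le\beta$ and $\rho_n$ grows at a power above $\delta_0$, our estimator is asymptotically equivalent to an oracle that observes the whole surface without noise. For stationary Gaussian errors this yields confidence intervals (Theorem \ref{thm:clt}), including under log-Gaussian designs with an unknown, spatially varying degree of preference.

Section \ref{sec:main} presents the model, the estimator, and the results. Section \ref{sec:ex} gives examples, and Section \ref{sec:con} concludes with the questions left open. All proofs are in the Appendix.

\subsection{Notation}
Let $\N=\{0,1,\dots\}$. For $t>0$, let $\underline t$ be the largest integer strictly below $t$. For a cube $Q$, the H\"older norm $\|u\|_{C^t(Q)}$ is the largest sup norm of the derivatives of $u$ of order at most $\underline t$, plus the largest $(t-\underline t)$-H\"older seminorm of those of order $\underline t$. We write $a_n\lesssim b_n$ if $a_n\le Cb_n$ for all large $n$, and $a_n\asymp b_n$ if the reverse also holds. Constants $c,C>0$ may change from line to line. They may depend on the fixed parameters of a statement but not on $n$. The squared Hellinger distance is $\mathrm H^2(P,P')=\int(\sqrt{dP}-\sqrt{dP'})^2$.

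\section{Series trend estimators under preferential sampling}\label{sec:main}

Sections \ref{sub:model}--\ref{sub:dep} describe the setting and Section \ref{sub:est} constructs the estimator. Sections \ref{sub:rate} and \ref{sub:log} give the minimax rates, and Section \ref{sub:clt} treats inference.

\subsection{Spatial trend regression model}\label{sub:model}
Let $R_0=[-1/2,1/2]^d$, $R_n=L_nR_0$, and $A_n=L_n^d$. We observe $(S_i,Y_i)$, $i=1,\dots,n$, where
\begin{equation}\label{eq:model}
Y_i=f(S_i)+\varepsilon_i,\qquad f(s)=m_0(s/L_n)+e(s),\qquad S_i\in R_n .
\end{equation}
Here $m_0$ is the trend, $e$ is a centered random field, and the $\varepsilon_i$ are measurement errors. We fix $M\ge2$ and $r>0$ and assume $\|m_0\|_{C^r(R_0)}\le M$.

We use the value $r=\infty$ to denote the model of a \emph{constant} mean with $|m_0|\le M$. In that case we set $1/r=0$, $\underline r=0$, and $L_n^{-r}=0$. In all cases we write $\dd=2+d/r$.

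\subsection{Sampling design}
The sites are governed by an unobserved positive random field $\Lambda$ on $R_n$.

\begin{assumption}\label{as:design}
Let $\beta>0$.
\begin{itemize}
\item[(i)] $A_n\to\infty$ and $\rho_n=n/A_n\ge1$.
\item[(ii)] Given $(e,\Lambda)$, the pairs $(S_i,\varepsilon_i)$ are i.i.d., and $S_i$ has density $\Lambda/\int_{R_n}\Lambda$. Moreover, $\E[\varepsilon_i\mid S_i,e,\Lambda]=0$ and $\E[\varepsilon_i^2\mid S_i,e,\Lambda]\le M$.
\item[(iii)] Almost surely, $\|\Lambda\|_{C^\beta(R_n)}\le M$ and $\Lambda\ge1/M$.
\end{itemize}
\end{assumption}

Bounded $\rho_n$ is the pure increasing domain case, and $\rho_n\to\infty$ is the mixed increasing domain case. The design of \cite{KM24} corresponds to a deterministic $\Lambda=g(\cdot/L_n)$. Condition (iii) lets $\Lambda$ fluctuate on the same scale as $e$, and nothing is assumed about the dependence between them. We relax (iii) in Section \ref{sub:clt}.

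\subsection{Dependence structure}\label{sub:dep}

\begin{assumption}\label{as:field}
Let $\alpha>0$.
\begin{itemize}
\item[(i)] $\E[e(s)]=0$ and $\int_{R_n}|\E[e(s)e(s')]|\,ds'\le M$ for every $s\in R_n$.
\item[(ii)] $\E\|e\|_{C^\alpha(Q)}^2\le M$ for every cube $Q\subset R_n$ of side at most one.
\end{itemize}
\end{assumption}

Neither stationarity nor mixing is required, and the law of $(e,\Lambda)$ may change with $n$. In particular, a smooth variance function can be absorbed into $e$. Let $\mathcal P_n$ be the set of all models (\ref{eq:model}) that satisfy Assumptions \ref{as:design} and \ref{as:field}. The minimax risk is
\[
\Risk=\inf_{\hat m}\sup_{\mathcal P_n}\big(\E\|\hat m-m_0\|_{L^2(R_0)}^2\big)^{1/2}.
\]

\subsection{Weighted series estimators}\label{sub:est}
In this subsection we assume $\alpha\le\beta$. Divide $R_0$ into $q^d$ congruent cubes, where $q\le L_n$, and $q=1$ if $r=\infty$. Let $\psi_J$ be the vector of an $L^2(R_0)$-orthonormal basis of the piecewise polynomials of degree at most $\underline r$ on this partition, so that $J\asymp q^d$. The corresponding cubes of $R_n$ are called \emph{windows}. Each has volume $V=A_n/q^d$. If $f$ were fully observed, we could use the oracle
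\[
\tilde m(z)=\int_{R_n}K_z(s)f(s)\,ds,\qquad K_z(s)=A_n^{-1}\psi_J(z)'\psi_J(s/L_n).
\]
Call a function $K$ \emph{admissible} if it vanishes outside one window, is a polynomial of degree at most $\underline r+1$ on that window, and satisfies $|K|\le C/V$. Every $K_z$ is admissible. Taylor's theorem and Assumption \ref{as:field}(i) give
\begin{equation}\label{eq:oracle}
\sup_{z\in R_0}\big(\E|\tilde m(z)-m_0(z)|^2\big)^{1/2}\lesssim q^{-r}+V^{-1/2},
\end{equation}
where the first term is absent if $r=\infty$.

It remains to estimate $\int Kf$ for admissible $K$. Put $\lambda=A_n\Lambda/\int\Lambda$. For a pilot estimate $w$ of $1/\lambda$, let $D=1-w\lambda$ and $F=Kfw\lambda$. For every $p\ge1$,
\begin{equation}\label{eq:neumann}
\int Kf=\sum_{k=0}^{p-1}\int FD^k+\int KfD^p .
\end{equation}
We estimate $\int FD^k$ from clusters of $k+1$ points, in four stages.

\emph{Splitting.} Draw independent Poisson variables $N_1,N_2$ with mean $n/4$. The first $N_1$ observations form the pilot sample, and the next $N_2$ form the main sample. If $N_1+N_2>n$, all estimates below are set to zero.

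\emph{Pilot.} For $B\ge1$, let $\mathcal G=\{u:\|u\|_{C^\beta(R_n)}\le B,\ u\ge1/B\}$. Unless stated otherwise we take $B=M^2$, so that $\lambda\in\mathcal G$. Put
\begin{equation}\label{eq:p}
x_n=\frac{\rho_n}{\log A_n},\qquad c_*=\frac{\min\{\beta,1\}}{16d},\qquad p=\Big\lceil\frac{\log A_n}{c_*\log x_n}\Big\rceil,
\end{equation}
and suppose $x_n\to\infty$. Divide $R_n$ into congruent bins of side between $x_n^{-1/(4d)}/2$ and $x_n^{-1/(4d)}$. On each bin, let $\check\lambda$ be $4/\rho_n$ times the number of pilot sites per unit volume. Fix a finite $x_n^{-1/4}$-net in $\mathcal G$ for the sup norm. Let $\hat\lambda$ be an element of the net closest to $\check\lambda$, and set $w=1/\hat\lambda$.

\emph{Cluster statistics.} Divide the windows into congruent \emph{cells} of side between $1/2$ and $1$, and divide each cell into $2^{jd}$ dyadic cubes of level $j\in\N$. Let $P_j$ be the $L^2$ projection onto the piecewise polynomials of degree at most $\underline\beta$ on the cubes of level $j$. Let $\Delta_0=P_0$ and $\Delta_j=P_j-P_{j-1}$, with kernels $\Delta_j(s,s')$. For $\bj=(j_0,\dots,j_k)\in\N^{k+1}$, define
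\[
\kappa_{\bj}(s_0,\dots,s_k)=\int_{R_n}\prod_{l=0}^k\Delta_{j_l}(s,s_l)\,ds .
\]
Pool the main sample with a simulated homogeneous Poisson process of intensity $\rho_n/4$ on $R_n$, and denote the pooled points by $s_i$. Give a data point the marks $(\mathsf y_i,\mathsf u_i)=(w(s_i)Y_i,-w(s_i))$, and give a simulated point the marks $(0,1)$. Set
\[
U_{\bj}(K)=\Big(\frac4{\rho_n}\Big)^{k+1}\sum_{i_0,\dots,i_k\ \text{distinct}}K(s_{i_0})\,\mathsf y_{i_0}\mathsf u_{i_1}\cdots\mathsf u_{i_k}\,\kappa_{\bj}(s_{i_0},\dots,s_{i_k}).
\]

\emph{Choice of levels.} For $\bj\in\N^{l+1}$, let $\bj^*$ be its largest entry, let $\mathsf s(\bj)$ be the sum of the other $l$ entries, and let $\mathsf g(\bj)=l\bj^*-\mathsf s(\bj)\ge0$. For a target accuracy $\gamma\in(0,1]$, put
\[
\mathcal K_l=\Big\{\bj\in\N^{l+1}:\ \bj^*\le\frac{\log_2(1/\gamma)}{\alpha+l\beta}+\frac{\beta\,\mathsf g(\bj)}{\alpha/2+l\beta}\Big\}.
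\]
We keep a vector of levels only if every subvector $\bj_T=(j_i)_{i\in T}$ passes this test:
\begin{equation}\label{eq:J}
\mathcal J_k=\big\{\bj\in\N^{k+1}:\ \bj_T\in\mathcal K_{|T|-1}\ \text{for all nonempty }T\subset\{0,\dots,k\}\big\}.
\end{equation}
The conditions with $|T|=1$ make this set finite. Our estimator is
\[
\hat m(z)=\hat I(K_z),\qquad\hat I(K)=\sum_{k=0}^{p-1}\sum_{\bj\in\mathcal J_k}U_{\bj}(K).
\]
Thus $\hat m(z)=\psi_J(z)'\sum_i\omega_i\psi_J(S_i/L_n)Y_i$, where the weights $\omega_i$ do not involve the responses. Averaging over the auxiliary randomness gives a nonrandomized estimator whose risk is no larger.

Write $t_k=kd/(\alpha+k\beta)$. The next result bounds the distance to the oracle.

\begin{proposition}\label{prp:upper}
Suppose that Assumptions \ref{as:design} and \ref{as:field} hold with $\alpha\le\beta$, and that $\rho_n\ge A_n^\delta$ for some $\delta>0$. Then $p$ is bounded. Uniformly over $\mathcal P_n$, $z\in R_0$, and $\gamma\in[A_n^{-1},1]$, we have $(\E|\hat m(z)-\tilde m(z)|^2)^{1/2}\lesssim\mathcal E_n$, where
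\[
\mathcal E_n=\gamma+L_n^{-r}+V^{-1/2}\Big\{\rho_n^{-1/2}\log A_n+\sum_{l=1}^{p-1}\big(\rho_n^{l+1}\gamma^{t_l}\big)^{-1/2}\Big\}.
\]
\end{proposition}

\subsection{Optimal $L^2$ rates}\label{sub:rate}
Define
\[
\gamma_{n,0}=A_n^{-1/\dd},\qquad\gamma_{n,k}=\big(A_n\rho_n^{k+1}\big)^{-1/(\dd+t_k)}\quad(k\ge1),\qquad\gamma_n=\sup_{k\ge0}\gamma_{n,k}.
\]
The rate $\gamma_{n,0}$ is that of \cite{St82} with sample size $A_n$. Each of these quantities is a lower bound.

\begin{proposition}\label{prp:lower}
Let $\alpha,\beta>0$ and $r\in(0,\infty]$. For every fixed $k\ge0$, we have $\Risk\gtrsim\gamma_{n,k}$. This remains true if the $\varepsilon_i$ are required to be independent standard normal variables and $(e,\Lambda)$ is required to have a finite range of dependence. If $r=\infty$, one may further require $(e,\Lambda)$ to be jointly strictly stationary.
\end{proposition}

The two propositions match, which gives our main result.

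\begin{theorem}\label{thm:main}
Let $0<\alpha\le\beta$ and $r\in(0,\infty]$, and suppose that $\rho_n\ge A_n^\delta$ for some $\delta>0$. Then
\[
\Risk\asymp A_n^{-1/(2+d/r)}+\max_{k\ge1}\big(A_n\rho_n^{k+1}\big)^{-1/\left(2+\frac dr+\frac{kd}{\alpha+k\beta}\right)}\asymp\gamma_n .
\]
The estimator $\hat m$ with $\gamma=\gamma_n$ and $q=\lceil\gamma_n^{-1/r}\rceil$ attains this rate. It also satisfies $\sup_{z\in R_0}\E|\hat m(z)-m_0(z)|^2\lesssim\gamma_n^2$ uniformly over $\mathcal P_n$.
\end{theorem}

The rate can be read as a count of clusters. At scale $h$, the error field can fluctuate by $h^\alpha$ and the intensity by $h^\beta$. We show that these fluctuations can be coupled so that the mean moves by $\gamma=h^{\alpha+k\beta}$, while the change is essentially invisible to any $k$ sites. Detecting it takes clusters of $k+1$ sites within distance $h$ of one another. A window of volume $A_n\gamma^{d/r}$ contains about $A_n\gamma^{d/r}\rho_n(\rho_nh^d)^k$ such clusters. Setting this number equal to $\gamma^{-2}$ gives $\gamma=\gamma_{n,k}$.

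Every cluster size matters for some sampling density. Put $\tau_k=t_{k+1}-t_k$ for $k\ge1$, and
\[
\delta_0=\frac{d}{2(\alpha+\beta)\dd},\qquad\delta_k=\frac{\tau_k}{\dd+t_k-(k+1)\tau_k}\quad(k\ge1).
\]

\begin{corollary}\label{cor:phase}
Let $0<\alpha\le\beta$ and $r\in(0,\infty]$.
\begin{itemize}
\item[(i)] $\Risk\asymp A_n^{-1/\dd}$ if and only if $\rho_n\gtrsim A_n^{\delta_0}$.
\item[(ii)] The sequence $\delta_k$ decreases strictly to zero. If $k\ge1$ and $\rho_n\asymp A_n^\delta$ with $\delta_k\le\delta\le\delta_{k-1}$, then $\Risk\asymp A_n^{-\{1+(k+1)\delta\}/(\dd+t_k)}$.
\end{itemize}
\end{corollary}

For instance, consider a constant mean in the plane with $\alpha=\beta=1/2$. The exponent of $A_n^{-1}$ in the minimax rate is as follows.
\[
\begin{array}{c|ccccc}
\delta&[1/2,\infty)&[1/4,1/2]&[1/11,1/4]&\cdots&\downarrow0\\ \hline
\text{exponent}&1/2&(1+2\delta)/4&3(1+3\delta)/14&\cdots&\downarrow1/6
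\end{array}
\]

\subsection{Slowly growing sampling densities}\label{sub:log}
As $\delta\downarrow0$, the exponent in Corollary \ref{cor:phase} tends to the positive limit $1/(\dd+d/\beta)$. The next theorem shows that this exponent persists down to logarithmic densities, and that polynomial rates end there.

\begin{theorem}\label{thm:log}
Let $\alpha,\beta>0$ be arbitrary and $r\in(0,\infty]$.
\begin{itemize}
\item[(i)] If $\rho_n/\log A_n\to\infty$ and $\rho_n=A_n^{o(1)}$, then $\Risk=A_n^{-1/(2+d/r+d/\beta)+o(1)}$.
\item[(ii)] For every sequence $\rho_n\ge1$,
\[
\log(1/\Risk)\asymp\ell_n:=\frac{\log A_n}{\log(2+\rho_n^{-1}\log A_n)} .
\]
In particular, $\Risk\lesssim A_n^{-c}$ for some $c>0$ if and only if $n\gtrsim A_n\log A_n$.
\end{itemize}
\end{theorem}

The upper bounds use the same statistics $U_{\bj}$, with simpler index sets and with $p\to\infty$.

\subsection{Asymptotic normality}\label{sub:clt}
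Above the threshold $\delta_0$ we can also allow unbounded intensities. We replace Assumption \ref{as:design}(iii) by
\begin{equation}\label{eq:weak}
\|\Lambda\|_{C^\beta(R_n)}+\|1/\Lambda\|_\infty=O_p(A_n^\eta)\quad\text{for every }\eta>0 .
\end{equation}
For $r<\infty$, let $u_1,\dots,u_{q^d}$ be functions of unit norm in $L^2(R_n)$, one supported on each window. On its window, $u_v$ is a polynomial of degree $\underline r+1$ that is orthogonal to all polynomials of lower degree. We estimate the long-run variance by $\hat\sigma^2=q^{-d}\sum_v\hat I(u_v)^2$.

\begin{theorem}\label{thm:clt}
Suppose that Assumptions \ref{as:design}(i), (ii), \ref{as:field}, and (\ref{eq:weak}) hold with $\alpha\le\beta$. Let $\rho_n\ge A_n^\delta$ with $\delta>\delta_0$. If $r<\infty$, let $J=A_n^{d/(2r+d)+o(1)}$. Then there are $\eta_1,\eta_2>0$, depending only on $d,r,\alpha,\beta,\delta$, such that the following holds with $\gamma=\gamma_{n,0}A_n^{-\eta_1}$ and $B=A_n^{\eta_2}$, for every $z\in R_0$.
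\begin{itemize}
\item[(i)] Both $|\hat m(z)-\tilde m(z)|$ and $\|\hat m-\tilde m\|_{L^2(R_0)}$ are $o_p(\sqrt{J/A_n})$.
\item[(ii)] Suppose also that $e$ is a fixed stationary Gaussian field with $\sigma^2=\int_{\R^d}\E[e(0)e(s)]\,ds>0$, and that $JA_n^{-d/(2r+d)}\to\infty$ if $r<\infty$. Then
\[
\frac{\sqrt{A_n}\{\hat m(z)-m_0(z)\}}{\|\psi_J(z)\|}\stackrel{d}{\to}N(0,\sigma^2).
\]
If $r<\infty$, then also $\hat\sigma^2\stackrel{p}{\to}\sigma^2$.
\end{itemize}
\end{theorem}

Under (ii) with $r<\infty$, the interval $\hat m(z)\pm1.96\,\hat\sigma\|\psi_J(z)\|/\sqrt{A_n}$ therefore has asymptotic coverage $95\%$. The limiting variance does not involve the sampling mechanism. It equals the variance found by \cite{KM24} for a homoscedastic error field and uniform, non-preferential sites in the mixed increasing domain case.

\section{Examples}\label{sec:ex}

We now verify the conditions of Theorem \ref{thm:clt} for the designs most often used in applications. Let $e$ and $e'$ be centered stationary Gaussian fields with Mat\'ern covariances of smoothness at least $\nu>0$. Their joint law is arbitrary. Consider
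\begin{equation}\label{eq:link}
\Lambda(s)=\exp G\big(s/L_n,e(s),e'(s)\big),
\end{equation}
where $G:\R^{d+2}\to\R$ is an unknown smooth function whose derivatives of each positive order are bounded.

\begin{proposition}\label{prp:ex}
Under (\ref{eq:link}), Assumption \ref{as:field} (for some $M$) and condition (\ref{eq:weak}) hold for all $\alpha=\beta\in(0,\nu)$, and $\sigma^2>0$. Hence, under Assumption \ref{as:design}(i) and (ii), Theorem \ref{thm:clt} applies whenever $\rho_n\ge A_n^\delta$ with $\delta>d/(4\nu\dd)$.
\end{proposition}

The choice $G(z,x,x')=g_0+g_1x$ gives the model of \cite{DMS10}. Letting $g_0$ and $g_1$ depend on $z$ gives a spatially varying degree of preference. Logistic links are covered as well. The Gaussian CAR(1) field of \cite{BrMa17} on $\R^2$, a basic example in \cite{KM24}, has $\nu=2$. For that field and $r=2$, the confidence intervals are valid as soon as $n\ge A_n^{c}$ with $c>13/12$.

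\section{Conclusion}\label{sec:con}

We have found the minimax rate for a spatial trend under an unspecified preferential sampling mechanism, when the intensity is at least as smooth as the error field and the sampling density grows polynomially. There are two thresholds. Polynomial accuracy requires a number of sites of order $A_n\log A_n$, and the accuracy of non-preferential sampling requires a number of order $A_n^{1+\delta_0}$. Infinitely many regimes lie between them.

For $\alpha>\beta$ and polynomially growing $\rho_n$, we do not determine the exact rate. Proposition \ref{prp:lower} still applies, and Theorem \ref{thm:main} with $\alpha$ replaced by $\beta$ gives an upper bound. Our least favorable fields for $k\ge1$ are not Gaussian, and they are not stationary when $r<\infty$, so narrower models may permit faster rates. Uniform rates, adaptation to unknown smoothness, and fast computation of the weights also remain open.

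\appendix

\section{Proofs for Section \ref{sec:main}}

\subsection{Two preliminary bounds}
In this subsection $\alpha\le\beta$. We write $\E_*$ for expectation given $(e,\Lambda)$. The symbol $\Gamma\ge1$ denotes a quantity of the form $CB^{C'}$, where $C$ depends only on $d,r,\alpha,\beta,M$, and $C'$ depends only on $d$ and $\beta$. In particular, $\Gamma$ does not depend on $k$ or $p$. Put $\mathsf d_p=(\E_*\|D\|_\infty^{2p})^{1/2}$ and $\alpha_*=\min\{\alpha,r\}$.

Extend $(S_i,\varepsilon_i)$ to an infinite, conditionally i.i.d.\ sequence, and form the two samples from this sequence whatever the value of $N_1+N_2$. Given $(e,\Lambda)$, they are then independent marked Poisson processes of intensity $\rho_n\lambda/4$. The event $\{N_1+N_2>n\}$ is dealt with at the end of the proof of Lemma \ref{lem:general}.

\begin{lemma}\label{lem:pilot}
Suppose that $x_n\to\infty$, $B\le x_n^{c_*}$, and $p\log B=O(\log A_n)$, with $p$ as in (\ref{eq:p}). Then, for all large $n$, $\mathsf d_p\le2/A_n$ on the event $\{\lambda\in\mathcal G\}$.
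\end{lemma}

\begin{proof}
We have $\|\E_*\check\lambda-\lambda\|_\infty\le CBx_n^{-4c_*}$. There are at most $CA_nx_n^{1/4}$ bins. By Bernstein's inequality for Poisson variables, $\|\check\lambda-\E_*\check\lambda\|_\infty\le x_n^{-1/4}$ outside an event of conditional probability at most
\[
CA_nx_n^{1/4}\exp\big(-c\rho_nx_n^{-3/4}/B\big)\le CA_nx_n^{1/4}\exp\big(-cx_n^{1/8}\log A_n\big).
\]
This tends to zero faster than every power of $A_n$. Outside that event,
\[
\|D\|_\infty\le B\|\hat\lambda-\lambda\|_\infty\le B\big(2\|\check\lambda-\lambda\|_\infty+x_n^{-1/4}\big)\le CB^2x_n^{-4c_*}\le x_n^{-c_*},
\]
so $\|D\|_\infty^p\le1/A_n$. On that event, $\|D\|_\infty^p\le B^{2p}\le A_n^C$.
\end{proof}

For a cell $Q$, let $H_Q=1+\|e\|_{C^\alpha(Q)}$. For an admissible $K$, let $\bar H^2=V^{-1}\sum_QH_Q^2$, where the sum is over the cells in the window of $K$. There are at most $2^dV$ such cells, so $\E\bar H^2\le C$ and $V^{-1}\sum_QH_Q\le C\bar H$.

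\begin{lemma}\label{lem:general}
Let $K$ be admissible. Define $\hat I(K)$ with any $p\ge1$, any finite sets $\mathcal J_k\subset\N^{k+1}$, and any $\mathcal G$-valued $\hat\lambda$ computed from the pilot sample. On $\{\lambda\in\mathcal G\}$,
\[
\Big(\E_*\Big|\hat I(K)-\int Kf\Big|^2\Big)^{1/2}\le\bar H\Big\{\sum_{k=0}^{p-1}\Gamma^{k+1}\big(\mathsf b_k+L_n^{-r}+V^{-1/2}\mathsf v_k\big)+C\mathsf d_p+\frac C{A_n}\Big\},
\]
where
\[
\mathsf b_k=\sum_{\bj\notin\mathcal J_k}2^{-\alpha j_0-\beta(j_1+\dots+j_k)},\qquad
\mathsf v_k=\sum_{\bj\in\mathcal J_k}\ \sum_{\emptyset\ne T\subset\{0,\dots,k\}}\Big(\frac{|T|!\,2^{d\,\mathsf s(\bj_T)}}{\rho_n^{|T|}}\Big)^{1/2}\prod_{i\notin T}2^{-\alpha_*j_i}.
\]
\end{lemma}

\begin{proof}
In Steps 1--3 we condition on $(e,\Lambda)$ and on the pilot sample.

(Step 1) The symmetric kernel $\Delta_j$ vanishes unless its arguments lie in the same cell. It satisfies
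\begin{equation}\label{eq:kernel}
|\Delta_j(s,s')|\le C2^{jd},\qquad\int|\Delta_j(s,s')|\,ds'\le C .
\end{equation}
Since $P_j$ reproduces polynomials of degree $\underline\beta$, we have $\sup_Q|u-P_ju|\le C2^{-jt}\|u\|_{C^t(Q)}$ for $0<t\le\beta$ and every cell $Q$. The same bound follows for $\sup_Q|\Delta_ju|$.

On $Q$, the function $m_0(\cdot/L_n)$ is a Taylor polynomial with bounded coefficients plus a remainder of $C^r(Q)$ norm at most $CL_n^{-r}$. Also $\|K\|_{C^\beta(Q)}\le C/V$ and $\|w\lambda\|_{C^\beta(Q)}\le\Gamma$. Since $\alpha\le\beta$, the product rule gives
\begin{equation}\label{eq:decay}
\|\Delta_jD\|_\infty\le\Gamma2^{-\beta j},\qquad\sup_Q|\Delta_jF|\le\Gamma V^{-1}H_Q\big(2^{-\alpha j}+L_n^{-r}2^{-\alpha_*j}\big).
\end{equation}
Moreover, $\Delta_jF$ vanishes outside the window of $K$.

(Step 2) The pooled points form a marked Poisson process. Integrating the marks $K(s)\mathsf y$ and $\mathsf u$ against its intensity measure gives the densities $\rho_nF/4$ and $\rho_nD/4$ on $R_n$. By Lemma \ref{lem:U}, $U_{\bj}(K)$ has mean
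\[
\mu_{\bj}=\int\Delta_{j_0}F\prod_{i=1}^k\Delta_{j_i}D .
\]
By (\ref{eq:decay}), the series $\sum_{\bj}\mu_{\bj}$ converges absolutely to $\int FD^k$, and
\[
\sum_{\bj\notin\mathcal J_k}|\mu_{\bj}|\le\Gamma^{k+1}\bar H(\mathsf b_k+L_n^{-r}).
\]

(Step 3) Let $g$ be the kernel of $U_{\bj}(K)$, and let $g_T$ be as in Lemma \ref{lem:U}. Then $g_T$ is the product of $(4/\rho_n)^{|T|}$, the marks indexed by $T$, and
\[
\kappa_T\big((s_i)_{i\in T}\big)=\int u_T(s)\prod_{i\in T}\Delta_{j_i}(s,s_i)\,ds,\qquad u_T=\prod_{i\notin T}\Delta_{j_i}F_i .
\]
Here the mark with index $0$ is $K(s_0)\mathsf y_0$, and we write $F_0=F$ and $F_i=D$ for $i\ge1$.

The function $\kappa_T$ vanishes unless all its arguments lie in one cell $Q$. To bound its supremum, we integrate one factor of the highest level and bound the other factors by (\ref{eq:kernel}). To bound its integral, we integrate over each $s_i$ first. This gives
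\[
\int_{Q^T}\kappa_T^2\le\sup_{Q^T}|\kappa_T|\int_{Q^T}|\kappa_T|\le C^{|T|}\,2^{d\,\mathsf s(\bj_T)}\sup_Qu_T^2 .
\]
The pooled intensity is at most $\rho_nB$, and $|\mathsf u|\le B$. On $Q$, the mark $K\mathsf y$ has conditional second moment at most $\Gamma H_Q^2/V^2$. Thus the factor $H_Q^2/V^2$ appears exactly once: through the mark if $0\in T$, and through (\ref{eq:decay}) otherwise. Summing over the cells of the window, we obtain
\[
\|g_T\|^2\le\Gamma^{k+1}\bar H^2V^{-1}\rho_n^{-|T|}\,2^{d\,\mathsf s(\bj_T)}\prod_{i\notin T}2^{-2\alpha_*j_i}.
\]
By Lemma \ref{lem:U} and the triangle inequality, $\sum_{\bj\in\mathcal J_k}U_{\bj}(K)$ has standard deviation at most $\Gamma^{k+1}\bar HV^{-1/2}\mathsf v_k$.

(Step 4) The last term of (\ref{eq:neumann}) is at most $C\bar H\|D\|_\infty^p$ in absolute value. We combine this with Steps 2 and 3 and integrate over the pilot sample. Finally, the event $\{N_1+N_2>n\}$ is independent of $(e,\Lambda)$ and has probability at most $e^{-cn}$. On it the error is $|\int Kf|\le C\bar H$. Since $n\ge A_n$, its contribution is at most $C\bar H/A_n$.
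\end{proof}

\subsection{Proof of Proposition \ref{prp:upper}}
For large $n$ we have $x_n\ge A_n^{\delta/2}$, so $p\le1+2/(c_*\delta)$. Constants in this proof may therefore depend on $k<p$.

(Step 1) We claim that
\begin{equation}\label{eq:count}
\sum_{\bj\notin\mathcal K_l}2^{-\alpha\bj^*-\beta\mathsf s(\bj)}\le C\gamma\quad(l\ge0),\qquad\sum_{\bj\in\mathcal K_l}2^{d\,\mathsf s(\bj)/2}\le C\gamma^{-t_l/2}\quad(l\ge1).
\end{equation}
Put $a_l=\log_2(1/\gamma)/(\alpha+l\beta)$ and $b_l=\beta/(\alpha/2+l\beta)$. Since $\mathsf g(\bj)=\sum_i(\bj^*-j_i)$, at most $(g+1)^{l+1}$ vectors have a given value of $\bj^*$ and $\mathsf g(\bj)=g$. For these vectors $\mathsf s(\bj)=l\bj^*-g$. Summing first the geometric series in $\bj^*$, we bound the two sums by
\[
C\sum_{g\ge0}(g+1)^{l+1}2^{-(\alpha+l\beta)(a_l+b_lg)+\beta g}\qquad\text{and}\qquad C\sum_{g\ge0}(g+1)^{l+1}2^{d\{l(a_l+b_lg)-g\}/2}.
\]
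Both series converge, because $(\alpha+l\beta)b_l>\beta$ and $lb_l<1$. Since $2^{-(\alpha+l\beta)a_l}=\gamma$ and $2^{dla_l}=\gamma^{-t_l}$, the claim follows.

(Step 2) Since $\alpha\le\beta$, every nonempty $T$ satisfies
\[
\alpha j_0+\beta\sum_{i=1}^kj_i\ \ge\ \alpha\bj_T^*+\beta\,\mathsf s(\bj_T)+\alpha\sum_{i\notin T}j_i .
\]
Indeed, at most one index in $T$ has the smaller coefficient $\alpha$, and the sum over $T$ is least when that index carries the largest entry. If $\bj\notin\mathcal J_k$, then $\bj_T\notin\mathcal K_{|T|-1}$ for some $T$. A union bound over $T$ and (\ref{eq:count}) give $\mathsf b_k\le C\gamma$.

(Step 3) In $\mathsf v_k$, fix $T$ with $|T|=l+1$. By (\ref{eq:J}), we may enlarge the sum over $\bj$ to $\bj_T\in\mathcal K_l$ with the other entries unrestricted. Those entries contribute a constant factor. For $l\ge1$ we use (\ref{eq:count}), and for $l=0$ we use $|\mathcal K_0|\le C\log A_n$. Thus
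\[
\mathsf v_k\le C\Big\{\rho_n^{-1/2}\log A_n+\sum_{l=1}^k(\rho_n^{l+1}\gamma^{t_l})^{-1/2}\Big\}.
\]
By Lemmas \ref{lem:pilot} and \ref{lem:general}, for any $B\le A_n^{\min\{c_*\delta/2,1\}}$ and any admissible $K$,
\begin{equation}\label{eq:cond}
\Big(\E_*\Big|\hat I(K)-\int Kf\Big|^2\Big)^{1/2}\le C\,\Gamma^p\bar H\mathcal E_n\quad\text{on }\{\lambda\in\mathcal G\}.
\end{equation}
The proposition follows on taking $B=M^2$ and $K=K_z$, since $\E\bar H^2\le C$. \qed

\subsection{Proof of Proposition \ref{prp:lower}}
Let $\gamma=\gamma_{n,k}$. For $k\ge1$ we may assume $\gamma\ge\gamma_{n,0}$, since otherwise the case $k=0$ gives the claim. Put $q=\lceil\gamma^{-1/r}\rceil$ and $V=A_n/q^d$. Then $L_n/q\to\infty$ and $V\le A_n\gamma^{d/r}$.

For $r<\infty$, fix a smooth nonzero function $\chi$ with values in $[0,1]$ and support in $[-1/4,1/4]^d$. Let $z_v$ be the centers of the $q^d$ cubes of $R_0$, and put
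\[
\chi_\theta(z)=\sum_v\theta_v\chi(q(z-z_v)),\qquad\theta\in\{-1,1\}^{q^d}.
\]
Then $\|\gamma\chi_\theta\|_{C^r}\le C$. For $r=\infty$, put $\chi_\theta\equiv\theta\in\{-1,1\}$. Two sign vectors are \emph{neighbors} if they differ in one entry. Below, $c_0\in(0,1/4]$ is a small constant and the $\varepsilon_i$ are standard normal.

(Step 1) Let $k=0$. Take $\Lambda\equiv1$ and $e(s)=c_0\int\zeta(s-s')W(ds')$, where $W$ is Gaussian white noise and $\zeta$ is a smooth probability density supported in $[-1,1]^d$. Define the trend by $m_\theta(\cdot/L_n)=c_0\,\zeta*g_\theta$, where $g_\theta=c_0\gamma\chi_\theta(\cdot/L_n)$. For small $c_0$ these models belong to $\mathcal P_n$.

The data can be generated from $g_\theta(s)ds+W(ds)$ on $R_n+[-1,1]^d$ without knowing $\theta$. For neighbors, the Kullback--Leibler divergence, and hence $\mathrm H^2$, is thus at most $Cc_0^2\gamma^2V\le Cc_0^2\le1$. For large $n$, the smoothed bumps of $m_\theta$ stay in their own cubes of $R_0$. Each has integral of order $\gamma q^{-d}$, and hence squared $L^2$ norm at least $c\gamma^2q^{-d}$. Lemma \ref{lem:assouad} gives $\Risk\gtrsim\gamma_{n,0}$.

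(Step 2) We now construct fields for $k\ge1$. The construction has two more parameters, $h\in(0,1]$ and an integer $N\ge1$. The constants in Steps 2 and 3 do not depend on $k$, $h$, or $N$.

Bernstein's inequality for polynomials gives $|P'(0)|\le N\sup_{[-1,1]}|P|$ whenever $\deg P\le N$. By the Hahn--Banach and Riesz theorems, the functional $P\mapsto P'(0)/N$ is represented by a signed measure on $[-1,1]$ of total variation at most one. Add its positive part to the reflection of its negative part, and put the missing mass at zero. This is the law of a variable $X\in[-1,1]$ with
\[
\E X=1/N,\qquad\E X^l=0\quad\text{for odd }l\text{ with }3\le l\le N .
\]
Independently of $X$, let $\Theta$ be uniform on $[0,2\pi]$, and let $\varsigma\in\{-1,1\}$ satisfy $\E[\varsigma\mid\Theta]=\cos k\Theta$. Put
\[
a=c_0h^\beta,\qquad\xi=\frac{\varsigma X}{1-a\cos\Theta}\in[-2,2].
\]
The number $\E[\cos k\Theta\cos^l\Theta]$ is zero for $l<k$, equals $2^{-k}$ for $l=k$, and lies in $[0,1]$ for $l>k$. Expanding the denominator of $\xi$ gives
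\begin{equation}\label{eq:mean}
N^{-1}(a/2)^k\le\E\xi\le2a^k .
\end{equation}

Fix smooth functions $\phi$ and $\varphi$ with compact support in $(-1/2,1/2)^d$ such that
\[
|\phi|\le1,\quad\int\phi=0,\quad0\le\varphi\le1,\quad\varphi\not\equiv0,\quad\phi=1\text{ on the support of }\varphi .
\]
From a unit-rate Poisson process on $\R^d$, keep the points $x$ that have no other point in $x+[-1,1]^d$. The resulting stationary process $\Phi$ has intensity $e^{-2^d}$, and the \emph{boxes} $h(x+R_0)$, $x\in\Phi$, are disjoint. Attach i.i.d.\ copies $(\Theta_x,\xi_x)$ to its points and define
\[
\Lambda(s)=1-a\sum_{x\in\Phi}\phi(s/h-x)\cos\Theta_x,\qquad Z(s)=c_0h^\alpha\sum_{x\in\Phi}\xi_x\varphi(s/h-x).
\]
The pair $(Z,\Lambda)$ is strictly stationary, with range of dependence at most $3h$ in the sup distance. We have $\|Z\|_{C^\alpha}+\|\Lambda-1\|_{C^\beta}\le Cc_0$, and
\[
\bar Z:=\E Z(s)=c_0h^\alpha e^{-2^d}\E\xi\int\varphi .
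\]
Our models are
\[
m_\theta=\bar Z\chi_\theta,\qquad e=\chi_\theta(\cdot/L_n)(Z-\bar Z),\qquad\text{so that}\qquad f=\chi_\theta(\cdot/L_n)Z .
\]
They satisfy Assumptions \ref{as:design} and \ref{as:field} if $c_0$ is small.

(Step 3) We pass to a more informative experiment. It reveals $\Phi$, together with sites and responses on $R_n$ and on all boxes that meet $R_n$. Given the fields, these sites form a Poisson process of intensity $4\rho_n\Lambda$. Since $\Lambda\ge1/2$, at least $n$ sites fall in $R_n$ except with conditional probability $e^{-cn}$, and $n$ of them chosen at random have the conditional law in Assumption \ref{as:design}(ii). Any estimator in the original experiment thus yields one in the new experiment whose squared risk is larger by at most $M^2e^{-cn}$. This term is negligible in what follows.

Given $\Phi$, the data in different boxes are independent, and the law of the data outside the boxes does not depend on $\theta$. For large $n$, no box meets two bumps of $\chi_\theta(\cdot/L_n)$. Passing to a neighbor of $\theta$ therefore reverses the sign of $f$ on at most $CV/h^d$ boxes and changes nothing else.

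Consider one such box, with center $hx$. As the reference law, take a Poisson process of intensity $4\rho_n$ with standard normal responses. Suppose that the box contains sites $s_1,\dots,s_j$ with responses $y\in\R^j$. Define $v\in\R^j$ and $\Pi$ by
\[
v_i=c_0h^\alpha\chi_\theta(s_i/L_n)\varphi(s_i/h-x),\qquad\Pi=\prod_{i=1}^j\{1-a\phi(s_i/h-x)\cos\Theta\}.
\]
Since $\int\phi=0$, the two likelihood ratios are
\[
\mathcal L^\pm=\E\big[\Pi\exp(\pm\xi v'y-\xi^2\|v\|^2/2)\big],
\]
where the expectation is over $(\Theta,\xi)$. We have $2^{-j}\le\Pi\le2^j$ and $4\|v\|^2\le jh^{2\alpha}/4$. Since $\cosh\ge1$, it follows that $\mathcal L^++\mathcal L^-\ge2\cdot4^{-j}$. Integration over $y\sim N(0,I_j)$ gives
\begin{equation}\label{eq:series}
\E_y(\mathcal L^+-\mathcal L^-)^2=4\sum_{l\text{ odd}}\frac{\|v\|^{2l}}{l!}\big(\E[\xi^l\Pi]\big)^2 .
\end{equation}
In this sum, the terms with $3\le l\le N$ vanish by the choice of $X$. The terms with $l>N$ add up to at most $(4e)^j(h^{2\alpha}/4)^N$.

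For $l=1$ we may assume $v\ne0$. Then some site lies in the support of $\varphi(\cdot/h-x)$, where $\phi(\cdot/h-x)=1$. Its factor in $\Pi$ cancels the denominator of $\xi$. Hence $\E[\xi\Pi]=N^{-1}\E[\Pi_1\cos k\Theta]$, where $\Pi_1$ is the product of the other $j-1$ factors. Now $\Pi_1$ is a polynomial of degree at most $j-1$ in $\cos\Theta$, and only its terms of degree at least $k$ contribute. Therefore
\[
|\E[\xi\Pi]|\le2^ja^k1\{j>k\}.
\]
Under the reference law, $j$ is Poisson with mean $\mu=4\rho_nh^d$, and $\E[t^j1\{j>k\}]\le e^{t\mu}(t\mu)^{k+1}/(k+1)!$ for $t>0$. The squared Hellinger distance in the box is at most the reference mean of $(\mathcal L^+-\mathcal L^-)^2/(\mathcal L^++\mathcal L^-)$. We insert the above bounds in (\ref{eq:series}), use $\|v\|^2\le c_0^2h^{2\alpha}2^j$ for $l=1$, sum over the boxes, and average over $\Phi$. For neighbors, this yields
\begin{equation}\label{eq:hell}
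\mathrm H^2\le\frac{CV}{h^d}\,e^{44\mu}\Big\{c_0^2h^{2(\alpha+k\beta)}\frac{(32\mu)^{k+1}}{(k+1)!}+\Big(\frac{h^{2\alpha}}4\Big)^N\Big\}.
\end{equation}

(Step 4) Fix $k\ge1$ and take $h=\gamma^{1/(\alpha+k\beta)}$. The definition of $\gamma=\gamma_{n,k}$ reads
\[
A_n\gamma^{\dd}\rho_n(\rho_nh^d)^k=1 .
\]
Since $A_n\gamma^{\dd}\ge1$ and $\rho_n\ge1$, we get $\mu\le4$. The first term of (\ref{eq:hell}) is then at most $Cc_0^2V\gamma^2\rho_n(\rho_nh^d)^k\le Cc_0^2$. Since $\gamma\le A_n^{-1/(\dd+d/\beta)}$, the second term tends to zero if $N$ is a large enough constant. Hence $\mathrm H^2\le1$ for small $c_0$ and large $n$.

By (\ref{eq:mean}), $c\gamma\le\bar Z\le2c_0\gamma$. The upper bound puts $m_\theta$ in the trend class when $c_0$ is small. The lower bound and Lemma \ref{lem:assouad} give $\Risk\gtrsim\gamma$. Both constructions have the additional properties stated in the proposition. \qed

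\subsection{Proof of Theorem \ref{thm:main}}
For $k\ge1$,
\begin{equation}\label{eq:ratio}
(\gamma_{n,k}/\gamma_{n,0})^{\dd+t_k}=A_n^{t_k/\dd}\rho_n^{-(k+1)} .
\end{equation}
Since $t_k<d/\beta$, this is below one when $k+1\ge d/(2\beta\delta)$. So $\gamma_n$ is a maximum over a fixed finite set of $k$, and Proposition \ref{prp:lower} gives $\Risk\gtrsim\gamma_n$.

With the stated tuning, we have $q\le L_n$ for large $n$, $V\asymp A_n\gamma_n^{d/r}$, and $L_n^{-r}\le\gamma_n$. The inequality $\gamma_n\ge\gamma_{n,0}$ gives $V^{-1}\lesssim\gamma_n^2$. The inequality $\gamma_n\ge\gamma_{n,l}$ gives $(V\rho_n^{l+1}\gamma_n^{t_l})^{-1}\lesssim\gamma_n^2$. Also $\rho_n^{-1/2}\log A_n\to0$. Thus $\mathcal E_n\lesssim\gamma_n$, and the upper bound follows from Proposition \ref{prp:upper} and (\ref{eq:oracle}). \qed

\subsection{Proof of Corollary \ref{cor:phase}}
(i) For $k\ge1$, we have $(k+1)(\alpha+k\beta)-2k(\alpha+\beta)=(k-1)(k\beta-\alpha)\ge0$. Hence
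\begin{equation}\label{eq:tk}
t_k\le(k+1)t_1/2=(k+1)\dd\delta_0 .
\end{equation}
The right side of (\ref{eq:ratio}) is therefore at most $(A_n^{\delta_0}/\rho_n)^{k+1}$, with equality for $k=1$. Sufficiency follows from Theorem \ref{thm:main}, in which only finitely many $k$ matter. Necessity follows from Proposition \ref{prp:lower} with $k=1$.

(ii) Put $\tau_0=t_1/2$. For $k\ge1$ we have $\tau_k=\alpha d/\{(\alpha+k\beta)(\alpha+(k+1)\beta)\}$, so $\tau_0>\tau_1>\cdots\downarrow0$. The function
\[
\Upsilon(\tau)=\max\Big\{0,\ \max_{l\ge1}\big(t_l-(l+1)\tau\big)\Big\},\qquad\tau>0,
\]
is continuous and nonincreasing, and it equals $t_k-(k+1)\tau$ on $[\tau_k,\tau_{k-1}]$. So $\tau\mapsto\tau/(\dd+\Upsilon(\tau))$ is an increasing bijection of $(0,\infty)$ that sends $\tau_k$ to $\delta_k$.

Let $\delta$ be the image of $\tau\in[\tau_k,\tau_{k-1}]$, and put $\gamma=A_n^{-1/(\dd+\Upsilon(\tau))}\ge\gamma_{n,0}$. For each fixed $l\ge1$,
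\[
A_n\rho_n^{l+1}\gamma^{\dd+t_l}\asymp\gamma^{t_l-(l+1)\tau-\Upsilon(\tau)}\ge1,
\]
and the last inequality is an equality for $l=k$. Hence $\gamma_n\asymp\gamma\asymp\gamma_{n,k}$, and Theorem \ref{thm:main} applies. \qed

\subsection{Proof of Theorem \ref{thm:log}}
(Step 1) For the upper bounds we may assume $\alpha\le\beta$, since Assumption \ref{as:field} continues to hold, with a larger $M$, when $\alpha$ is decreased. Fix $\iota>0$. Choose $\beta'<\beta$ and $\eta>0$ with $\eta+(d/2+\eta)/\beta'\le(d/\beta+\iota)/2$. For $\gamma\in[\gamma_{n,0},1]$, take $q=\lceil\gamma^{-1/r}\rceil$ and
\[
\mathcal J_k=\{\bj:\ 2^{\alpha j_0}\le1/\gamma,\ 2^{\beta'\Sigma}\le1/\gamma\},\qquad\Sigma=j_1+\dots+j_k .
\]
Constants in Steps 1 and 2 do not depend on $k$ or $p$. If $2^{\beta'\Sigma}>1/\gamma$, then $2^{-\beta\Sigma}\le\gamma2^{-(\beta-\beta')\Sigma}$. It follows that $\mathsf b_k\le C^{k+1}\gamma$. Next, $\mathsf s(\bj_T)\le\Sigma$ and $|T|!\rho_n^{-|T|}\le(1+p/\rho_n)^p$. On $\mathcal J_k$,
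\[
2^{d\Sigma/2}\le\gamma^{-(d/\beta+\iota)/2}\,2^{-\eta\alpha j_0-\eta\Sigma}.
\]
Thus $\mathsf v_k\le C^{k+1}(1+p/\rho_n)^{p/2}\gamma^{-(d/\beta+\iota)/2}$. By Lemma \ref{lem:general} and (\ref{eq:oracle}), there is $C_1\ge1$ such that
\begin{equation}\label{eq:grow}
\Risk\le C_1^p\Big\{\gamma+(1+p/\rho_n)^{p/2}\big(A_n\gamma^{d/r+d/\beta+\iota}\big)^{-1/2}\Big\}+C\sup_{\lambda\in\mathcal G}\mathsf d_p .
\end{equation}

(Step 2) For (i), take $p$ as in (\ref{eq:p}). Then $p=o(\log A_n)$ and $p\le\rho_n$ for large $n$, and Lemma \ref{lem:pilot} gives $\mathsf d_p\le2/A_n$. With $\gamma=A_n^{-1/(\dd+d/\beta+\iota)}$, (\ref{eq:grow}) yields $\Risk\le\gamma A_n^{o(1)}$. Since $\iota$ is arbitrary, the upper bound in (i) follows.

For (ii), take $\iota=1$ and the constant pilot $\hat\lambda\equiv B$, so that $0\le D\le1-B^{-2}$. Let $p=\lfloor c_1\ell_n\rfloor$ and $\gamma=(2C_1)^{-p}$, where $c_1>0$ is small. Note that $\ell_n\to\infty$ and $\ell_n\le\log A_n/\log2$. For small $c_1$ we have $p\le\log A_n$, $\gamma\ge\gamma_{n,0}$, and $(1+p/\rho_n)^p\le A_n^{c_1}$. Then (\ref{eq:grow}) gives
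\[
\Risk\le2^{-p}+A_n^{Cc_1-1/2}+C(1-B^{-2})^p\le e^{-c\ell_n}
\]
for large $n$.

(Step 3) Under the conditions of (i), Proposition \ref{prp:lower} gives $\Risk\ge A_n^{-1/(\dd+t_k)+o(1)}$ for every fixed $k$. The lower bound in (i) follows because $t_k\uparrow d/\beta$.

For (ii), we must show $\Risk\ge e^{-C\ell_n}$. If $\rho_n\ge\log A_n$, then $\ell_n\asymp\log A_n$, and this follows from $\Risk\gtrsim\gamma_{n,0}$. Otherwise put $y=\rho_n^{-1}\log A_n>1$. Apply Steps 2 and 3 of the proof of Proposition \ref{prp:lower} with
\[
\chi_\theta\equiv\theta\in\{-1,1\},\quad V=A_n,\quad h=1,\quad k=\lceil C_2\ell_n\rceil,\quad N=\lceil C_2\log A_n\rceil .
\]
The constant trends $\pm\bar Z$ belong to the trend class for every $r$. Here $\mu=4\rho_n\le4\log A_n$ and $k/\rho_n\ge C_2y/\log(2+y)\ge cC_2\sqrt{2+y}$. For large $C_2$, therefore,
\[
\frac{(32\mu)^{k+1}}{(k+1)!}\le\Big(\frac{32e\mu}{k+1}\Big)^{k+1}\le(2+y)^{-k/2}\le A_n^{-C_2/2}.
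\]
So (\ref{eq:hell}) is at most $CA_n^{177-C_2/2}$, which tends to zero for large $C_2$. Lemma \ref{lem:assouad} and (\ref{eq:mean}) give $\Risk\gtrsim N^{-1}(c_0/2)^k$. Since $\log N=O(\log\log A_n)=O(\ell_n)$, this is at least $e^{-C\ell_n}$. \qed

\subsection{Proof of Theorem \ref{thm:clt}}
(i) Choose $\eta_1\in(0,1/2)$ with $\eta_1t_1/2<\delta-\delta_0$. By (\ref{eq:tk}),
\[
\rho_n^{l+1}\gamma^{t_l}\ge\big(\rho_n\gamma^{t_1/2}\big)^{l+1}\ge A_n^{(l+1)(\delta-\delta_0-\eta_1t_1/2)} .
\]
Also $V^{-1/2}=\gamma_{n,0}A_n^{o(1)}$, while $\gamma$ and $L_n^{-r}$ are smaller than $\gamma_{n,0}$ by a power of $A_n$. Hence $\mathcal E_n\lesssim V^{-1/2}A_n^{-c}$ for some $c>0$. The bound on $p$ does not depend on $B$, so we can choose $\eta_2$ small enough that (\ref{eq:cond}) applies and $\Gamma^p\lesssim A_n^{c/2}$. Then, uniformly over admissible $K$,
\begin{equation}\label{eq:small}
\E\Big[\Big|\hat I(K)-\int Kf\Big|^21\{\lambda\in\mathcal G\}\Big]=o(1/V).
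\end{equation}
Both $\|\lambda\|_{C^\beta}$ and $\|1/\lambda\|_\infty$ are at most $\|\Lambda\|_{C^\beta}\|1/\Lambda\|_\infty$. So (\ref{eq:weak}) gives $\Prob(\lambda\in\mathcal G)\to1$. Since $1/V\asymp J/A_n$, part (i) follows by taking $K=K_z$ and, for the $L^2$ norm, integrating over $z$.

(ii) Let $K\ne0$ be a polynomial of degree at most $\underline r+1$ on one window and zero elsewhere. The ratio $\int K(s)K(s+x)\,ds/\int K^2$ is at most one in absolute value. For each fixed $x$ it tends to one uniformly in $K$, because the side of the window diverges and the degree is bounded. By dominated convergence,
\begin{equation}\label{eq:lrv}
\Var\Big(\int Ke\Big)\Big/\int K^2\to\sigma^2\quad\text{uniformly in }K .
\end{equation}
The variable $\int K_ze$ is Gaussian, and $\int K_z^2=\|\psi_J(z)\|^2/A_n\ge1/V$. The bias of $\tilde m(z)$ is zero if $r=\infty$, and is $O(q^{-r})=o(V^{-1/2})$ otherwise. Together with (i), this proves the normal limit.

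Now let $r<\infty$. Each $V^{-1/2}u_v$ is admissible, and $|\int u_vm_0(\cdot/L_n)|\le Cq^{-r}V^{1/2}\to0$. By (\ref{eq:small}), $q^{-d}\sum_v(\hat I(u_v)-\int u_ve)^2=o_p(1)$. The $u_v$ are orthonormal, so by Assumption \ref{as:field}(i) the covariance matrix of the Gaussian vector $(\int u_ve)_v$ has spectral norm at most $M$. Hence $q^{-d}\sum_v(\int u_ve)^2$ has variance at most $2M^2q^{-d}\to0$. Its mean tends to $\sigma^2$ by (\ref{eq:lrv}). \qed

\section{Proof for Section \ref{sec:ex}}

\subsection{Proof of Proposition \ref{prp:ex}}
Mat\'ern covariances are positive and integrable. This gives Assumption \ref{as:field}(i) and $\sigma^2>0$. For $\beta<\nu$, the paths of $e$ and $e'$ are locally $C^\beta$. By Fernique's theorem, their $C^\beta$ norms on a cube of side two have sub-Gaussian tails, which gives Assumption \ref{as:field}(ii). Stationarity and a union bound over $O(A_n)$ overlapping cubes of side two show that
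\[
\Xi_n:=1+\|e\|_{C^\beta(R_n)}+\|e'\|_{C^\beta(R_n)}=O_p\big(\sqrt{\log A_n}\big).
\]
Since $G$ is Lipschitz, $\|\log\Lambda\|_\infty\le C\Xi_n$. By the chain rule, the left side of (\ref{eq:weak}) is at most $Ce^{C\Xi_n}$, which is $O_p(A_n^\eta)$ for every $\eta>0$. Finally, for $\alpha=\beta$ we have $\delta_0=d/(4\beta\dd)$, and this is below $\delta$ when $\beta$ is close enough to $\nu$. \qed

\section{Auxiliary lemmas}

The first lemma combines the multivariate Mecke formula with the variance formula for Poisson U-statistics, applied to the symmetrization of $g$. See Lemma 3.5 of \cite{RS13} and Chapter 12 of \cite{LP17}.

\begin{lemma}\label{lem:U}
Let $\{X_i\}$ be a Poisson process with finite intensity measure $\mathfrak m$, and let $g\in L^2(\mathfrak m^{k+1})$. For $T\subset\{0,\dots,k\}$, let $g_T$ be obtained by integrating out, with respect to $\mathfrak m$, the arguments whose indices are not in $T$. Then $U=\sum_{i_0,\dots,i_k\ \mathrm{distinct}}g(X_{i_0},\dots,X_{i_k})$ satisfies
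\[
\E U=\int g\,d\mathfrak m^{k+1},\qquad\Var(U)^{1/2}\le\sum_{T\ne\emptyset}\sqrt{|T|!}\,\|g_T\|_{L^2(\mathfrak m^{|T|})}.
\]
\end{lemma}

The second is the Hellinger form of Assouad's lemma, stated for $L^2$ loss. See Theorem 2.12 of \cite{Ts09}.

\begin{lemma}\label{lem:assouad}
Let $g_1,\dots,g_{N_0}\in L^2(R_0)$ have disjoint supports, and put $m_\theta=\sum_v\theta_vg_v$ for $\theta\in\{-1,1\}^{N_0}$. Suppose that the laws $P_\theta$ satisfy $\mathrm H^2(P_\theta,P_{\theta'})\le1$ whenever $\theta$ and $\theta'$ differ in one entry. Then, for an absolute constant $c>0$, every estimator satisfies
\[
\max_\theta\E_\theta\|\hat m-m_\theta\|_{L^2}^2\ge cN_0\min_v\|g_v\|_{L^2}^2 .
\]
\end{lemma}

\begin{thebibliography}{99}

\bibitem[Amaral et al.(2024)]{AKZM24} Amaral, A. V. R., Krainski, E. T., Zhong, R., and Moraga, P. (2024). Model-based geostatistics under spatially varying preferential sampling. \emph{J. Agric. Biol. Environ. Stat.}, 29.

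\bibitem[Aronow and Lopatto(2026)]{AL26} Aronow, P. M. and Lopatto, P. (2026). Nearly-minimax variance estimation under rough random design. arXiv:2607.13170.

\bibitem[Birg\'e and Massart(1995)]{BM95} Birg\'e, L. and Massart, P. (1995). Estimation of integral functionals of a density. \emph{Ann. Statist.}, 23:11--29.

\bibitem[Brockwell and Matsuda(2017)]{BrMa17} Brockwell, P. J. and Matsuda, Y. (2017). Continuous auto-regressive moving average random fields on $\R^n$. \emph{J. R. Stat. Soc. Ser. B}, 79:833--857.

\bibitem[Bungartz and Griebel(2004)]{BG04} Bungartz, H.-J. and Griebel, M. (2004). Sparse grids. \emph{Acta Numer.}, 13:147--269.

\bibitem[Delyon and Portier(2016)]{DP16} Delyon, B. and Portier, F. (2016). Integral approximation by kernel smoothing. \emph{Bernoulli}, 22:2177--2208.

\bibitem[Diggle et al.(2010)]{DMS10} Diggle, P. J., Menezes, R., and Su, T. (2010). Geostatistical inference under preferential sampling. \emph{J. R. Stat. Soc. Ser. C}, 59:191--232.

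\bibitem[Hsiao and Waller(2025)]{HW25} Hsiao, T. W. and Waller, L. A. (2025). Inverse sampling intensity weighting for preferential sampling adjustment. arXiv:2503.05067.

\bibitem[Kennedy et al.(2024)]{KBRW24} Kennedy, E. H., Balakrishnan, S., Robins, J. M., and Wasserman, L. (2024). Minimax rates for heterogeneous causal effect estimation. \emph{Ann. Statist.}, 52:793--816.

\bibitem[Kerkyacharian and Picard(1996)]{KP96} Kerkyacharian, G. and Picard, D. (1996). Estimating nonquadratic functionals of a density using Haar wavelets. \emph{Ann. Statist.}, 24:485--507.

\bibitem[Kurisu and Matsuda(2022)]{KM22} Kurisu, D. and Matsuda, Y. (2022). Local polynomial trend regression for spatial data on $\R^d$. arXiv:2211.13467.

\bibitem[Kurisu and Matsuda(2024)]{KM24} Kurisu, D. and Matsuda, Y. (2024). Series ridge regression for spatial data on $\R^d$. arXiv:2402.02773.

\bibitem[Lahiri(2003)]{La03} Lahiri, S. N. (2003). Central limit theorems for weighted sums of a spatial process under a class of stochastic and fixed designs. \emph{Sankhy\=a}, 65:356--388.

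\bibitem[Last and Penrose(2017)]{LP17} Last, G. and Penrose, M. (2017). \emph{Lectures on the Poisson Process}. Cambridge University Press.

\bibitem[Lepski et al.(1999)]{LNS99} Lepski, O., Nemirovski, A., and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. \emph{Probab. Theory Related Fields}, 113:221--253.

\bibitem[Lu et al.(2025)]{LXYG25} Lu, C., Xu, G., Yang, J., and Guan, Y. (2025). On ignorability of preferential sampling in geostatistics. arXiv:2511.03158.

\bibitem[Pati et al.(2011)]{PRD11} Pati, D., Reich, B. J., and Dunson, D. B. (2011). Bayesian geostatistical modelling with informative sampling locations. \emph{Biometrika}, 98:35--48.

\bibitem[Reitzner and Schulte(2013)]{RS13} Reitzner, M. and Schulte, M. (2013). Central limit theorems for U-statistics of Poisson point processes. \emph{Ann. Probab.}, 41:3879--3909.

\bibitem[Robins et al.(2008)]{RLTV08} Robins, J., Li, L., Tchetgen, E., and van der Vaart, A. (2008). Higher order influence functions and minimax estimation of nonlinear functionals. \emph{IMS Collections}, 2:335--421.

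\bibitem[Robins et al.(2009)]{RTLV09} Robins, J., Tchetgen Tchetgen, E., Li, L., and van der Vaart, A. (2009). Semiparametric minimax rates. \emph{Electron. J. Stat.}, 3:1305--1321.

\bibitem[Robins et al.(2017)]{RLMTV17} Robins, J., Li, L., Mukherjee, R., Tchetgen Tchetgen, E., and van der Vaart, A. (2017). Minimax estimation of a functional on a structured high-dimensional model. \emph{Ann. Statist.}, 45:1951--1987.

\bibitem[Stone(1982)]{St82} Stone, C. J. (1982). Optimal global rates of convergence for nonparametric regression. \emph{Ann. Statist.}, 10:1040--1053.

\bibitem[Tchetgen et al.(2008)]{TLRV08} Tchetgen, E., Li, L., Robins, J., and van der Vaart, A. (2008). Minimax estimation of the integral of a power of a density. \emph{Statist. Probab. Lett.}, 78:3307--3311.

\bibitem[Tsybakov(2009)]{Ts09} Tsybakov, A. B. (2009). \emph{Introduction to Nonparametric Estimation}. Springer.

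\bibitem[Wu and Yang(2019)]{WY19} Wu, Y. and Yang, P. (2019). Chebyshev polynomials, moment matching, and optimal estimation of the unseen. \emph{Ann. Statist.}, 47:857--883.

\end{thebibliography}

\end{document}
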